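# Long loci can make Bayesian inference of resolved species trees inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference of a species tree is known to be consistent as independent sites accumulate. We determine how far this extends to $N$ loci of $m$ sites each, with one sequence per species, when $m$ may also grow. Under a strict clock with an unknown time-reversible rate matrix, consistency holds at all parameter values, for all priors with continuous, bounded, positive densities, if and only if $N/\log(Nm)\to\infty$. Under a Jukes–Cantor model with a rate on each species-tree branch, even a fixed Yule prior with independent lognormal rates can fail. As $N,m\to\infty$, consistency at every parameter value is then equivalent to $N/\log\log m\to\infty$ if all loci share their branch rates, and to $N/\log m\to\infty$ if there are several classes of loci with separate rates. With shared rates and sufficiently long loci, if exactly one pair of species has equal root-to-tip lengths, that pair is inferred to be sisters with posterior probability tending to 1, wherever it lies in the true tree. If instead the data obey an exact clock, the posterior on topologies converges to the prior. These failures occur for a correctly specified model and a fixed, resolved, identifiable tree. They are confined to a null set of parameters and to loci at least exponentially long in $N$.

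**Keywords:** Bayesian phylogenetics, statistical inconsistency, multispecies coalescent, relaxed clock

## 1. Introduction

Programs such as \*BEAST (Heled and Drummond, 2010) estimate a species tree from many loci by integrating over the unobserved gene trees. Steel (2013) proved a general Bayesian consistency theorem for i.i.d. observations, answering a doubt raised by Kolaczkowski and Thornton (2009), and applied it to this problem. For $N$ loci of $m$ sites, his argument applies when $m=1$. It extends to any fixed $m$ if a locus is treated as one observation. Section 3 of his paper asserts more, namely that it suffices for the total length $k=Nm$ to diverge.

This cannot hold for bounded $N$, since finitely many gene trees do not determine a species tree (see Mossel and Roch, 2017, for quantitative lower bounds). The natural repair is to require $N\to\infty$ and leave $m$ unrestricted. We show that this repair works under a strict clock when the rate matrix has a bounded marginal prior density. It does not work under Steel's prior conditions alone. Nor does it work for ordinary priors once each branch of the species tree has its own substitution rate, the form of relaxed clock used in StarBEAST2 (Ogilvie et al., 2017). In each case we find the exact condition on $N$ and $m$.

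The cause is a competition between two kinds of evidence. Evidence about the species topology arrives one gene tree at a time, and against a suitable false tree it amounts to a factor $e^{O(N)}$. Differences between root-to-tip lengths are measured site by site, to within about $m^{-1/2}$. If two such lengths are equal, a false tree can explain the coincidence by making the two species very recent sisters. The reward for doing so is unbounded as $m$ grows.

Known failures of Bayesian tree inference involve unresolved generating trees (Steel and Matsen, 2007; Susko, 2015) or incorrect models (Yang and Zhu, 2018), while the guarantees of Kirichenko et al. (2025) concern independent sites on a single tree. For the relaxed-clock model studied here, Dasarathy et al. (2017) proved that the rooted species tree is identifiable and gave a non-Bayesian estimator. We use their observation that three-leaf gene trees reveal differences of root-to-tip lengths. The idea that very long sequences condition the prior on a lower-dimensional set appears in the dating theory of Yang and Rannala (2006). We know of no earlier work showing that this conditioning can select a false species tree.

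## 2. A general result

Let $A$ and $U$ be finite sets. A parameter is a pair $\xi=(b,\theta)$, with $b\in A$ and $\theta$ in an open Euclidean set $\Theta(b)$. It determines a probability measure $\mu_\xi$ on the simplex of distributions on $U$, with mean $\bar p_\xi$. A *block* is generated by drawing $p$ from $\mu_\xi$ and then drawing $m$ independent letters from $p$. The data $\mathbf u$ consist of $N$ independent blocks.

The generating parameter is $\xi_0=(a,\theta_0)$, and an index $0$ marks quantities belonging to it. We write $\Pi$ for the prior, $d$ for the $L_1$ metric, and
$$\delta=m^{-1/2}.$$
Limits are taken along a sequence of pairs $(N,m)$. The posterior is *consistent at* $\xi_0$ if $\Pi(a\mid\mathbf u)\to1$ in $\mathbb P_0$-probability. Steel's conditions on the prior are:

- **(C1)** each $b\in A$ has probability $\pi(b)>0$;
- **(C2)** given $b$, the density on $\Theta(b)$ is continuous, bounded and positive.

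Let $\rho(\xi)\in[0,1]$ be a measurable function. In the applications it measures the error in those parameters that long blocks determine accurately. We assume that, for some $\eta>0$:

- **(R)** there are finitely many closed sets $W_i$ in the simplex, with $\mu_0(W_i)>0$, such that for each $\xi$ some $W_i$ satisfies $d(p,W_i)\ge\eta\rho(\xi)$ for $\mu_\xi$-almost every $p$;
- **(S)** $d(\bar p_\xi,\bar p_0)\ge\eta$ whenever $b\ne a$ and $\rho(\xi)\le\eta$.

We compare the laws of a single block by the Rényi divergence
$$D_m(\xi)=\log\sum_{w\in U^m}\frac{\mathbb P_0(w)^2}{\mathbb P_\xi(w)}.$$
Below, $B$ is an event concerning $\xi$ and, possibly, unobserved variables such as gene trees. It may depend on $(N,m)$. If it concerns $\xi$ alone, then $\mathbb P_\xi(B)$ is its indicator.

**Theorem 1.** *Assume (R) and (S). There are constants $c>0$ and $m_0$ for which the following holds. Put*
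$$I(B)=\int \mathbb P_\xi(B)^{1/2}\exp\big(-cm\rho(\xi)^2-cN\mathbf 1_{b\neq a}\big)\,d\Pi(\xi).$$
*If $N\to\infty$, $m\ge m_0$, and for some fixed $K>0$*
$$\frac{e^{KN}I(B)}{\Pi(D_m\le K)}\to0,\tag{1}$$
*then $\Pi(B\mid\mathbf u)\to0$ in probability. If (S) holds without the restriction on $\rho$, we may take $m_0=1$.*

The proof uses the method of tests and prior mass (Schwartz, 1965; Ghosal et al., 2000). We will apply the theorem both to exclude false trees and to exclude the true one.

### 2.1 A test of the generating parameter

By Hoeffding's inequality and a union bound over subsets of $U$, the empirical distribution $\hat p$ of $m$ draws from $p$ satisfies
$$\mathbb P(d(\hat p,p)\ge t)\le 2^{|U|}e^{-mt^2/2}.\tag{2}$$
Fix $M$ with $2^{|U|}e^{-M^2/2}\le\frac12$, and let $\zeta=\frac14\min_i\mu_0(W_i)$. Say that a block *hits* $W_i$ if its empirical distribution is within $M\delta$ of $W_i$. Let $E_0$ be the event that every $W_i$ is hit by at least $\zeta N$ blocks, and that the empirical distribution of the $N$ first letters is within $\eta/2$ of $\bar p_0$. Under $\xi_0$ a block hits $W_i$ with probability at least $2\zeta$, so $\mathbb P_0(E_0)\to1$.

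Now take any $\xi$, and put $z=m\rho(\xi)^2$. If $z\ge(2M/\eta)^2$, a hit on the set supplied by (R) requires $d(\hat p,p)\ge\eta\rho/2$. Hence
$$\mathbb P_\xi(E_0)\le2^N\big(2^{|U|}e^{-\eta^2z/8}\big)^{\zeta N}.$$
So there are $z_0\ge1$ and $c_1>0$ such that $\mathbb P_\xi(E_0)\le e^{-c_1Nz}\le e^{-c_1(N+z)/2}$ for $z\ge z_0$.

If $z<z_0$ and $m\ge m_0:=z_0/\eta^2$, then $\rho\le\eta$. For $b\ne a$, (S) and (2) then give $\mathbb P_\xi(E_0)\le2^{|U|}e^{-N\eta^2/8}$. This is the only use of $m_0$. In all cases, for suitable constants $c$ and $C$,
$$\mathbb P_\xi(E_0)\le C^2\exp\big(-2cm\rho^2-2cN\mathbf 1_{b\ne a}\big).\tag{3}$$

### 2.2 Passing to the posterior

For any set $E$ of data sets, independence and the Cauchy–Schwarz inequality give
$$\mathbb P_0(E)^2\le e^{ND_m(\xi)}\,\mathbb P_\xi(E).\tag{4}$$
Fix $\gamma>0$ and take $E=E_0\cap\{\Pi(B\mid\mathbf u)>\gamma\}$. Then
$$\gamma e^{-KN}\Pi(D_m\le K)\,\mathbb P_0(E)^2\le\gamma\int\mathbb P_\xi(E)\,d\Pi\le\int\mathbb P_\xi(E\cap B)\,d\Pi\le C\,I(B).$$
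The first step uses (4), and the second uses the definition of the posterior. The third uses (3) and $\mathbb P_\xi(E\cap B)^2\le\mathbb P_\xi(E_0)\mathbb P_\xi(B)$. By (1), $\mathbb P_0(E)\to0$, which proves Theorem 1. $\square$

## 3. Two models for multilocus sequence data

Fix $n\ge3$ species, with one sequence from each, and let $A$ be the set of rooted binary topologies. Each internal node $v$ has a time $\tau_v>0$, and leaves have time $0$. The branch above an internal node $v$ is a population of size $\nu_v$, in which each pair of lineages coalesces at rate $1/\nu_v$. The branch above the root is infinitely long. Each locus has an independent gene tree drawn from this multispecies coalescent.

**The strict clock.** Sites evolve under a stationary, normalised, general time-reversible matrix $Q$ with positive off-diagonal entries. Its coordinates $q$, the base frequencies and relative exchangeabilities, range over a product of open simplices in $\mathbb R^8$. As in Steel (2013), each gene tree is scaled by an independent positive multiplier with a known law. Here $\theta=(\tau,\nu,q)$. We set
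$$\psi=q,\qquad s=8,\qquad h_v=\tau_v,\qquad\kappa_v=1/\nu_v.$$

**The relaxed clock.** Sites evolve under the Jukes–Cantor model, without locus multipliers. There is a fixed number $J\ge1$ of classes of loci, with $N$ loci in each, and class membership is known. In each class, the branch above each node $v$ has a substitution rate $r_v>0$, which applies to every gene lineage in that branch. Here $\theta=(\tau,\nu,r)$. A block consists of one locus from each class, so $U$ is the set of $J$-tuples of site patterns. We usually suppress the class index.

A branch of duration $\Delta_v$ has length $r_v\Delta_v$. Define the *level* $h_v$ by
$$h_1=0,\qquad h_{\mathrm{parent}(v)}-h_v=r_v\Delta_v,$$
where $1$ is a reference species. Per unit of level, pairs coalesce at rate $\kappa_v=1/(\nu_vr_v)$. The edge lengths of a gene tree are differences of levels. Let $\psi\in\mathbb R^s$, with $s=J(n-1)$, list the levels of the other leaves in all classes.

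In both models $|\cdot|$ is the maximum norm, and
$$\rho=\min(1,|\psi-\psi^0|).$$
Constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ do not depend on $N$ or $m$. We will repeatedly use
$$e^{-cm\rho^2}\le e^{-cm}+\sum_{i\ge1}e^{-c(i-1)^2}\mathbf 1\{|\psi-\psi^0|\le i\delta\}.\tag{5}$$

Let $G_{xy}$ be the level at which the lineages of species $x$ and $y$ coalesce. Comparing hazard rates gives a standard fact:

- **(F)** If the species tree displays $xy|z$, then $G_{xy}$ is strictly stochastically smaller than $G_{zy}$. If it displays $xz|y$, they have the same law.

Call $\xi$ *admissible* if, in every class, $\kappa_{\rm root}\le\kappa^0_{\rm root}$ and each pair of species diverges at a level no higher than under $\xi_0$. The next lemma, proved in the Appendix, bounds the cost per locus of an admissible parameter.

**Lemma 2.** *In either model there are $C,\epsilon_0>0$, depending on $\xi_0$, such that every admissible $\xi$ with $|\psi-\psi^0|\le\epsilon_0$ satisfies*
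$$D_m(\xi)\le\sum_{\rm classes}\log\chi+Cm|\psi-\psi^0|^2.$$
*Here $\chi$ does not depend on $m$, and*
$$\chi\le\Big(\frac{\max_v\kappa^0_v}{\kappa_*}\Big)^{n-1}\exp\big(n^2H\max_v\kappa_v\big),$$
*where $\kappa_*=\min_v\kappa_v$ and $H=h^0_{\rm root}-\min_{v\ \rm internal}h_v$. If the root of $\xi$ lies below all internal levels of $\xi_0$, we may take $\kappa_*=\kappa_{\rm root}$. Moreover, $\chi\to1$ as $\xi\to\xi_0$ through admissible parameters with topology $a$.*

It follows that, under (C1) and (C2), for every fixed $K>0$,
$$\Pi(D_m\le K)\gtrsim\delta^s.\tag{6}$$
To see this, take topology $a$, internal levels in $(h_v^0-\epsilon,h_v^0)$, sizes in $(\nu_v^0,\nu_v^0+\epsilon)$, and $|\psi-\psi^0|\le\epsilon\delta$. For the relaxed clock, also take times within $\epsilon$ of their true values and root rates in $(r^0_{\rm root},r^0_{\rm root}+\epsilon)$. In that model, given the times, the levels are linear coordinates for the non-root rates. For small fixed $\epsilon$ this box has $D_m\le K$. Its volume is of order $\delta^s$, and the prior density on it is bounded below.

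## 4. Inferring species trees under a strict clock

**Theorem 3.** *Consider the strict clock, with $k=Nm\to\infty$.*

1. *If $N\not\to\infty$, no estimator of the topology is consistent at every parameter value.*
2. *If $N\to\infty$, the posterior is consistent at every parameter value for each prior that satisfies (C1) and (C2) and gives $q$ a bounded marginal density.*
3. *The posterior is consistent at every parameter value for all priors satisfying (C1) and (C2) if and only if $N/\log k\to\infty$.*

Part 1 is the familiar obstruction mentioned in the Introduction, and is included for completeness.

*Proof.* Take an admissible $\xi$ with $b\ne a$ and $q=q^0$. Then $D_m(\xi)$ is bounded in $m$. Applying (4) to the event that the estimator returns $a$, along a subsequence with bounded $N$, proves Part 1.

We next check (S), following Steel. Given $b\ne a$, choose a triple on which $a$ displays $xy|z$ and $b$ displays $xz|y$. By the spectral decomposition of $Q$, the probability that two leaves agree is strictly decreasing in their distance. By (F), the linear functional $p(x,y\text{ agree})-p(z,y\text{ agree})$ is positive at $\bar p_0$ and zero at $\bar p_\xi$. Thus (S) holds with no restriction on $\rho$.

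For (R), choose a compact interval in $(0,\infty)$ that contains the gene-tree distance between species 1 and 2 with positive probability under $\xi_0$. Let $W$ be the closure of the corresponding set of pattern distributions. At distance $t$, the transition matrix between these leaves is $e^{tQ}$. Its principal logarithm, after normalisation, recovers $q$. This formula is smooth in $p$ near the compact set $W$, so $d(p,W)\gtrsim\min(1,|q-q^0|)$.

Now take $B=\{b\ne a\}$ and $K=c/2$. If $q$ has bounded density, (5) gives $I(B)\lesssim e^{-cN}\delta^8$, and (6) gives (1). This proves Part 2. For a general prior, $I(B)\le e^{-cN}$, so the ratio in (1) is $O(e^{-cN/2}m^4)$. This proves sufficiency in Part 3.

For necessity, Part 1 lets us assume $N\to\infty$ and pass to a subsequence with $\log m\ge\beta N$, where $\beta>0$. Choose $\xi_0$ with all times below 1 and all sizes equal to $\nu$. Fix a topology $b\ne a$ and a non-root internal node $w$ of $b$. On $\Theta(b)$ use a density proportional to
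$$\exp\Big(-\tau_{\rm root}-\nu_w|q-q^0|-\sum_{v\ne w}\nu_v\Big).$$
This is integrable because $|q-q^0|^{-1}$ is locally integrable in $\mathbb R^8$. For the other topologies use $\exp(-\tau_{\rm root}-\sum_v\nu_v)$, and let $\pi$ be uniform. Both (C1) and (C2) hold.

Consider the parameters with topology $b$ and root time below all true internal times, for which
$$|q-q^0|\le\epsilon\delta,\qquad\nu_w\in[\nu,1/\delta],\qquad\nu_v\in[\nu,(1+\epsilon)\nu]\quad(v\ne w).$$
They have prior mass $\gtrsim\delta^7$. By Lemma 2 they satisfy $D_m\le n\epsilon+n^2/\nu+C\epsilon^2$. Choose $\nu$ large and then $\epsilon$ small so that this is at most $K=\beta/4$. If $B$ is the event that the topology is $a$, then $I(B)\lesssim\delta^8$, and the ratio in (1) is $O(e^{\beta N/4}\delta)\to0$. So the posterior probability of the true topology tends to zero. $\square$

The prior just used was built for the purpose. Under the relaxed clock, ordinary priors have the same defect.

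## 5. Inferring species trees with branch rates as nuisance parameters

Throughout this section we use the relaxed clock with the following prior, which satisfies (C1) and (C2).

- The pair $(b,\tau)$ has the Yule density, proportional to $\exp(-\lambda\tau_{\rm root}-\lambda\sum_v\tau_v)$, with $\lambda>0$ fixed. Thus $\pi(b)$ is proportional to the number $\omega(b)$ of possible time orderings of the internal nodes of $b$.
- Independently, the sizes are i.i.d. with a fixed bounded, continuous, positive density on $(0,\infty)$.
- Independently, the rates are i.i.d. with a fixed density $g$ of the same kind, all of whose moments are finite. Lognormal and exponential densities qualify.

Two species are *tied* if their true root-to-tip lengths, or equivalently their true levels, are equal in every class. The classes are *concordant* if one ordering of the species makes the true levels nondecreasing in every class. This is automatic when $J=1$. A *cherry* is a pair of sister species. Put
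$$\ell(m)=\begin{cases}\log\log m,&J=1,\\ \log m,&J\ge2.\end{cases}$$

**Theorem 4.** *For this model and prior, let $N,m\to\infty$.*

1. *If no two species are tied, the posterior is consistent at $\xi_0$.*
2. *Suppose that some pair is tied and that the classes are concordant. There is a constant $C_0$, depending on $\xi_0$, such that if $\ell(m)\ge C_0N$, then*
$$\Pi(\text{some tied pair is a cherry}\mid\mathbf u)\to1\quad\text{in probability}.$$
*In particular, $\Pi(a\mid\mathbf u)\to0$ if no cherry of $a$ is tied.*
3. *The posterior is consistent at every parameter value if and only if $N/\ell(m)\to\infty$.*

For example, let the true tree be $xy|z$, and let a clock hold on every branch except the one leading to $y$. For loci as long as in Part 2, the posterior concentrates on $xz|y$.

When the clock holds everywhere, all pairs are tied, and the data are eventually ignored.

**Theorem 5.** *For this model and prior, suppose that $J=1$ and that all true rates are equal. There is a constant $C_0$, depending on $\xi_0$, such that if $N\to\infty$ and $\log\log m\ge C_0N$, then*
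$$\Pi(b\mid\mathbf u)\to\pi(b)\quad\text{in probability, for every }b\in A.$$

If the true tree is a caterpillar and $n\ge4$, then $\pi(a)$ is not maximal. In the setting of Theorem 5, the maximum posterior topology is therefore wrong with probability tending to 1.

### 5.1 Conditions (R) and (S)

Fix a class and three species $x,y,z$. On these species, the unrooted gene tree has three legs, of lengths $t_x,t_y,t_z$. If $x$ and $y$ coalesce first, at level $G_1$, and $z$ joins them at level $G_2$, then
$$t_x=G_1-h_x,\qquad t_y=G_1-h_y,\qquad t_z=2G_2-G_1-h_z.$$
Hence every gene tree generated by $\xi$ satisfies at least one of
$$t_x-t_y=h_y-h_x,\qquad t_z-t_x=h_x-h_z,\qquad t_z-t_y=h_y-h_z.\tag{7}$$

Take $x=1$. For $i=1,2,3$, let $W_i$ be the closure of the set of distributions generated under $\xi_0$ when $x$ and $y$ coalesce first, with
$$G_1\in[h^0_{\rm root},h^0_{\rm root}+1],\qquad2(G_2-G_1)\in[3i,3i+1].$$
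Each $W_i$ has positive probability. On these three sets, $t_z-t_x$ ranges over three intervals separated by gaps of length 2, and so does $t_z-t_y$. A number is at distance less than 1 from at most one of three such intervals. So for any $\xi$ there is an $i$ for which the last two equations of (7) both fail by at least 1 throughout $W_i$. The first fails there by $|h_y-h_y^0|$.

By the Jukes–Cantor distance formula, the legs are smooth functions of $p$ near the compact set $W_i$. Therefore $d(p,W_i)\gtrsim\min(1,|h_y-h_y^0|)$ for $\mu_\xi$-almost every $p$. Collecting these sets over all classes and all $y\ne1$ gives (R).

For (S), let $a$ display $xy|z$ and $b$ display $xz|y$, and work in one class. The affine functional $\alpha_{xy}(p)=\frac13(4p(x,y\text{ agree})-1)$ satisfies
$$\alpha_{xy}(\bar p_\xi)=\mathbb E_\xi\, e^{-4(2G_{xy}-h_x-h_y)/3}.$$
By (F), $\Lambda=e^{-4h_x^0/3}\alpha_{xy}-e^{-4h_z^0/3}\alpha_{zy}$ is positive at $\bar p_0$. Also by (F), the same expression with $h$ in place of $h^0$ vanishes at $\bar p_\xi$. Thus $|\Lambda(\bar p_\xi)|\lesssim\rho(\xi)$ when $\rho(\xi)<1$, and (S) follows for small $\eta$.

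### 5.2 Upper bounds on prior mass

**Lemma 6.** *With expectations taken under the prior:*

1. *If $b$ has no tied cherry, then $\mathbb E[e^{-cm\rho^2}\mid b]\lesssim\delta^s$.*
2. *If $J=1$, then, uniformly in $b$ and $\tau$,*
$$\mathbb E[e^{-cm\rho^2}\mid b,\tau]\lesssim e^{-cm}+\prod_{v\ \rm internal}\min(1,\delta/\tau_v).$$

The proof is in the Appendix. The Yule density is $O(\prod_ve^{-\lambda\tau_v})$, so integrating the second bound gives
$$\mathbb E\,e^{-cm\rho^2}\lesssim(\delta\log m)^s\qquad(J=1).\tag{8}$$

### 5.3 A tree that explains the tie

Assume the hypotheses of Theorem 4(2), and label the species so that 1 and 2 are tied. We claim that, for some fixed $K$,
$$\Pi(D_m\le K)\gtrsim\delta^se^{\ell(m)/2}.\tag{9}$$

Join 1 and 2 at a node $w$, and regard this cherry as one object of true level 0. List it and the other species as $o_1,\dots,o_{n-1}$, with true levels nondecreasing in every class. Form a topology by joining $o_1$ and $o_2$ at $v_2$, and then joining $v_{i-1}$ and $o_i$ at $v_i$ for $3\le i\le n-1$.

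Fix a small $\epsilon>0$. Require $t:=\tau_w\in[\epsilon\delta,\epsilon/2]$ and $\tau_{v_i}\in[2i,2i+1]$. In each class, require:

- **(a)** $r_1,r_2\in[1,2]$ and $t|r_1-r_2|\le\epsilon\delta$;
- **(b)** $|h_x-h_x^0|\le\epsilon\delta$ for $x\ge3$, and $h_{v_i}-h^0(o_i)\in[2i\epsilon,(2i+1)\epsilon]$.

Given the times, (a) has probability $\gtrsim\delta/t$. It implies $0<h_w\le\epsilon$ and $|h_2|\le\epsilon\delta$.

Given also $r_1$ and $r_2$, the $2n-4$ levels in (b) are affine coordinates for the remaining non-root rates. The branches concerned have lengths at least $\epsilon$ and durations at least 1, and both are bounded above. Their rates therefore lie in a fixed compact subset of $(0,\infty)$, and the Jacobian is bounded above and below. Hence (b) has conditional probability $\gtrsim\delta^{n-2}$.

Restrict the root rates and all sizes to fixed compact intervals on which $\kappa_{\rm root}\le\kappa^0_{\rm root}$ in every class. Each pair of species now diverges at most $2n\epsilon$ above the larger of its two true leaf levels. These parameters are thus admissible once $2n\epsilon$ is less than every true pendant length. Since $|\psi-\psi^0|\le\epsilon\delta$, Lemma 2 bounds $D_m$ on them by a constant $K$. Their prior mass is at least a constant multiple of
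$$\delta^{J(n-2)}\int_{\epsilon\delta}^{\epsilon/2}(\delta/t)^J\,dt=\delta^s\int_{\epsilon\delta}^{\epsilon/2}t^{-J}\,dt.$$
The last integral has order $\log m$ if $J=1$, and order $m^{(J-1)/2}$ otherwise. This proves (9).

We also need examples with $K$ arbitrarily small. Take a true tree in which $\{1,2\}$ is not a cherry, with internal times in $[1,2]$ and all sizes equal to $\nu$. Use the same rates in every class. Set them all to 1, except that the rates of the leaves $x\ge3$ are perturbed to make their levels distinct, nonzero and smaller than $\frac12$ in absolute value. Only $\{1,2\}$ is tied.

For $2n\epsilon<\frac12$, the root constructed above lies below all true internal levels, and $H\le3$. Choose root rates in $[1,1+\epsilon]$ and root size in $[\nu,(1+\epsilon)\nu]$. Choose the other sizes large enough that every $\kappa_v\le1/\nu$. Lemma 2 then allows
$$K=J(2n\epsilon+3n^2/\nu)+C\epsilon^2.\tag{10}$$
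This is as small as we wish if $\nu$ is chosen large and then $\epsilon$ small.

### 5.4 Completing the proof of Theorem 4

First take $B=\{b\ne a\}$ and $K=c/2$, and use (6). The ratio in (1) is then:

- $O(e^{-cN/2})$ if there are no ties, by Lemma 6(1);
- $O(e^{-cN/2}(\log m)^s)$ if $J=1$, by (8);
- $O(e^{-cN/2}m^{s/2})$ in every case.

This proves Part 1 and sufficiency in Part 3.

For Part 2, let $B$ be the event that the topology has no tied cherry. Lemma 6(1) gives $I(B)\lesssim\delta^s$. By (9), the ratio in (1) is $O(e^{KN-\ell(m)/2})$, so $C_0=4K$ suffices.

Finally, if $N/\ell(m)\not\to\infty$, then $\ell(m)\ge\beta N$ along a subsequence, for some $\beta>0$. Choose the example in (10) with $4K\le\beta$. Along this subsequence $\Pi(a\mid\mathbf u)\to0$. $\square$

### 5.5 Clock-like data: proof of Theorem 5

Here $\psi^0=0$ and $s=n-1$. Write $L=\log m$. We take $C_0\ge1$, so that $N\le\log L$. We will show that the posterior pushes all divergence times so close to zero that the topology no longer affects the likelihood.

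Let $T$ be the set of time vectors whose ordered values satisfy
$$t_1\ge\delta L^2,\qquad t_{i+1}\ge Lt_i,\qquad t_s\le L^{-5}.$$
The Yule density is asymptotically constant on $T$. Passing to logarithms shows that, for topology $b$,
$$\int_T\prod_v\frac{d\tau_v}{\tau_v}=\omega(b)V,\qquad V\sim\frac{(L/2)^s}{s!},\tag{11}$$
where $V$ does not depend on $b$.

**The density of $\psi$.** Name the children of each internal node $v$ as $v'$ and $v''$. Following double-primed children down from $v$ gives a path of length $\sigma_v$ ending at a leaf $x(v)$. At a leaf, $\sigma_v=0$ and $x(v)=v$. Put
$$z_v=h_{x(v'')}-h_{x(v')}=r_{v'}\Delta_{v'}+\sigma_{v'}-\sigma_v.$$
The pairs $\{x(v'),x(v'')\}$ form a spanning tree on the species, so the linear map $\psi\mapsto z$ has determinant $\pm1$. The lengths $\sigma_v$ involve only double-primed rates.

For an interval $Z$, write $g_Z=g\mathbf 1_Z$. Given $(b,\tau)$, the density of $\psi$ restricted to the event that all non-root rates lie in $Z$ is therefore
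$$F_Z(\psi)=\int\prod_v\frac{g_Z(r_{v''})}{\Delta_{v'}}\;g_Z\Big(\frac{z_v+\sigma_v-\sigma_{v'}}{\Delta_{v'}}\Big)\,dr_{v''}.$$

Suppose $\tau\in T$ and $|\psi|\le\delta L$. Both branches immediately below $v$ have duration $(1+O(1/L))\tau_v$. All lower durations, and $z_v$, are $O(\tau_v/L)$. So, for fixed double-primed rates, the last argument of $g_Z$ tends to $r_{v''}$. As $g$ is bounded and continuous, dominated convergence gives
$$F_{[1,2]}(\psi)\prod_v\tau_v\to\Big(\int_1^2g^2\Big)^s,\qquad F_{[1/L,L]}(\psi)\prod_v\tau_v\to\Big(\int_0^\infty g^2\Big)^s.\tag{12}$$
These limits hold along every such sequence $(\tau,\psi)$, and hence uniformly.

Any specified non-root node can be made double-primed. Thus, for $\tau\in T$, the density of $\psi$ conditional on any one rate or size is everywhere $O(1/\prod_v\tau_v)$.

**Concentration of the posterior.** Take $\tau\in T$, non-root rates in $[1,2]$ and $|\psi|\le\delta$. Restrict the remaining parameters to fixed compact intervals with $\kappa_{\rm root}\le\kappa^0_{\rm root}$. All levels then tend to zero, so these parameters are eventually admissible. By Lemma 2, (11) and (12), there is a fixed $K$ with
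$$\Pi(D_m\le K)\gtrsim\delta^sL^s.\tag{13}$$

Let $\Gamma$ be the set on which $\tau\in T$, all rates lie in $[1/L,L]$, all sizes are at least $1/L$, and $|\psi|\le\delta L$. We bound $I(\Gamma^c)$ in three parts.

- The measure $\min(1,\delta/t)e^{-\lambda t}dt$ has total mass $O(\delta L)$. It gives mass $O(\delta\log L)$ to $(0,\delta L^2)$, to $(L^{-5},\infty)$, and to every interval $[t/L,Lt]$. By Lemma 6(2), the event $\tau\notin T$ contributes $O(\delta^sL^{s-1}\log L)$.
- A given rate or size is out of range with probability $O(1/L)$. By the conditional density bound, (5) and (11), these events contribute $O(\delta^sL^{s-1})$ on $T$.
- The event $|\psi|>\delta L$ contributes at most $e^{-cL^2}=o(\delta^s)$.

On $\Gamma$, all species-tree levels lie in $[-L^{-4},L^{-4}]$, and every $\kappa_v$ is at most $L^2$. So the probability that some locus has a coalescence below level $L^{-3}$ is $O(N/L)$. Let $\Omega$ be the event that $\xi\in\Gamma$ and no such coalescence occurs. Using (8),
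$$I(\Omega^c)\lesssim\delta^sL^s\Big(\frac{\log L}{L}+\sqrt{N/L}\Big)\lesssim\delta^sL^{s-1/3}.$$
With $C_0=\max(1,6K)$, Theorem 1 and (13) give $\Pi(\Omega\mid\mathbf u)\to1$.

**Comparing topologies.** On $\Omega$, every coalescence takes place in the root population. Compare the density of the $N$ genealogies, given by (14) in the Appendix, with their density in a single population that starts at level 0 and has coalescence rate $\kappa_{\rm root}$. The prefactors agree, and the exponents differ by $O(NL^2L^{-4})=o(1)$. Given the genealogies and their levels, the law of the sequences depends on $\xi$ only through $\psi$.

We may therefore integrate out the non-root rates using (12), then the times using (11), and then the non-root sizes. The joint probability of $b$, $\Omega$ and $\mathbf u$ is
$$(1+o(1))\,\omega(b)\,Y(\mathbf u),$$
uniformly in $\mathbf u$. The factor $Y(\mathbf u)>0$ contains the remaining integral over $\psi$, the root parameters and the genealogies, and it does not depend on $b$. Hence $\Pi(b\mid\Omega,\mathbf u)\to\pi(b)$, which completes the proof. $\square$

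## 6. Concluding comments

When $J=1$, Theorem 4 gives inconsistency on open pieces of hypersurfaces in the parameter space. Part 1 shows that there is no failure away from the hypersurfaces defined by ties. Although this set is null, it contains every clock-like parameter. Reporting a majority-rule consensus tree does not help: if the only tied pair is not a true cherry, the support for that false clade tends to 1.

Discarding data does help. By Theorem 4(3), retaining only the first $\min(m,N)$ sites of each locus restores consistency everywhere as $N,m\to\infty$, with the model and prior unchanged.

The locus lengths needed for failure are very large, so these results mark the limit of the consistency theory and do not predict errors in typical data sets. We have also kept the hyperparameters fixed, used continuous rate distributions, and omitted locus multipliers from the relaxed clock. Implementations may differ in each respect. A hyperprior that lets the rate variance approach zero offers a second explanation for clock-like data, and we have not determined its effect.

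## Appendix: Proofs of Lemmas 2 and 6

*Proof of Lemma 2.* The divergence is additive over classes, so we treat one class. Describe a genealogy $G$ by its topology and its coalescence levels. Its density (Rannala and Yang, 2003) is
$$\phi(G)=\Big(\prod_{i=1}^{n-1}\kappa_{v(i)}\Big)\exp\Big(-\int R(t)\,dt\Big),\qquad R(t)=\sum_v\kappa_v\binom{n_v(t)}2,\tag{14}$$
provided that every pair coalesces above its divergence level. Otherwise the density is zero. Here $v(i)$ is the population containing the $i$th coalescence, and $n_v(t)$ counts the lineages in population $v$ at level $t$.

By admissibility, $\phi>0$ wherever $\phi_0>0$. Define $\chi=\int\phi_0^2/\phi$, which is at most $\sup\phi_0/\phi$. The ratio of the prefactors in (14) is at most $(\max\kappa_v^0/\kappa_*)^{n-1}$. Above level $h^0_{\rm root}$ we have $R\le R_0$. Below it, $R$ is supported on an interval of length $H$ and is at most $n^2\max\kappa_v$. This gives the stated bound on $\chi$.

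If the root of $\xi$ is below all true internal levels, only $\kappa_{\rm root}$ occurs in the prefactor of $\phi$ on $\{\phi_0>0\}$. If $\xi\to\xi_0$ admissibly, then $\phi_0/\phi$ is uniformly bounded and tends to 1 almost everywhere on that set, so $\chi\to1$.

Now fix $G$ with $\phi_0(G)>0$. For the strict clock, include in $G$ the locus multiplier, whose law is the same under both parameters. Let $p_G^0$ and $p_G$ be the two pattern distributions. We claim that, uniformly in $G$ and $u$,
$$p_G(u)/p_G^0(u)=1+O(|\psi-\psi^0|).\tag{15}$$
A pattern probability is a sum of products of a bounded number of stationary and transition probabilities. It suffices to prove the corresponding estimate for each factor.

For the relaxed clock only the pendant lengths differ, each by at most $|\psi-\psi^0|$. Their true values are at least the shortest pendant length of the true species tree. The logarithms of the Jukes–Cantor transition probabilities have bounded derivatives on lengths bounded away from zero, which gives (15).

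For the strict clock, use
$$e^{tQ}-e^{tQ_0}=\int_0^te^{(t-y)Q}(Q-Q_0)e^{yQ_0}\,dy.$$
The rows of $Q-Q_0$ sum to zero, so we may subtract from $e^{yQ_0}$ its limit as $y\to\infty$. The remainder decays exponentially. The entries of the difference are thus $O(|q-q^0|\min(t,1))$, while every entry of $e^{tQ_0}$ is $\gtrsim\min(t,1)$. The stationary probabilities are positive and smooth in $q$. This again gives (15).

By (15),
$$\sum_u\frac{p_G^0(u)^2}{p_G(u)}=1+\sum_u\frac{(p_G^0(u)-p_G(u))^2}{p_G(u)}\le1+C|\psi-\psi^0|^2.$$
Finally, for each sequence $w$ of $m$ patterns, the Cauchy–Schwarz inequality gives
$$\frac{\mathbb P_0(w)^2}{\mathbb P_\xi(w)}\le\int\frac{\phi_0(G)^2}{\phi(G)}\prod_{i=1}^m\frac{p^0_G(w_i)^2}{p_G(w_i)}\,dG.$$
Summing over $w$ yields $e^{D_m}\le\chi\,(1+C|\psi-\psi^0|^2)^m$. $\square$

*Proof of Lemma 6.* By (5), it is enough to bound the prior probability of $\{|\psi-\psi^0|\le\epsilon\}$ given $(b,\tau)$, for all $\epsilon>0$.

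For Part 1, let $2\sigma$ be the smallest nonzero difference between true leaf levels within a class. Let $t$ be the smallest internal time. The node at this time is the parent of a cherry $\{x,y\}$, whose true levels differ in some class. If $|\psi-\psi^0|\le\epsilon\le\sigma/2$, then $t|r_x-r_y|\ge\sigma$ in that class. One of these two rates, say $r_x$, is then at least $\sigma/t$. By Markov's inequality this has probability $O(t^s)$.

Condition on all internal rates and on the $J$ rates of leaf $x$. Each of the other $s$ leaf rates is confined to an interval of length at most $4\epsilon/t$. Summing over the choice of $x$ or $y$, the required probability is
$$O\big(t^s(\epsilon/t)^s\big)=O(\epsilon^s),$$
uniformly in $\tau$. The same bound is trivial for $\epsilon>\sigma/2$, and (5) gives Part 1.

For Part 2, order the times as $0=t_0<t_1<\dots<t_{n-1}$. Associate with each non-root branch the indicator vector of its descendant species, regarded as an element of $\mathbb R^n$ modulo constant vectors.

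For each $i$, some interval $(t_{l-1},t_l)$ with $l\le i$ has length at least $t_i/n$. The $n-l+1$ branches crossing it have durations at least $t_i/n$, and their descendant sets partition the species. Their vectors therefore span a space of dimension $n-l\ge n-i$. So we can successively choose branches $e_{n-1},\dots,e_1$ with linearly independent vectors, where $e_i$ has duration at least $t_i/n$.

Condition on all other rates. Then $\psi$ is an invertible affine function of the lengths of these $n-1$ branches, and its linear part belongs to a finite list of matrices. The event $|\psi-\psi^0|\le\epsilon$ thus confines each length to an interval of size $O(\epsilon)$, and hence the rate of $e_i$ to an interval of size $O(\epsilon/t_i)$. Since these rates are independent with bounded density, the event has probability $O\big(\prod_i\min(1,\epsilon/t_i)\big)$. Substituting this into (5) gives Part 2. $\square$
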